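# Superpolynomial Lower Bounds for the Parallel Bundle Framework of Fischer and Helmberg

Claude

*Autonomous unpublished manuscript*

Fischer and Helmberg minimise a nonsmooth convex function by asynchronous processes that run bundle methods on greedily selected coordinate subspaces. They prove convergence, but no rate. We show that their result cannot be improved to a bound polynomial in the dimension and the number of processes. For their variant for general convex functions, any fixed parameters and sufficiently many processes $N$, we construct a polyhedral function with initial error $1$ and a unique minimiser at distance $O(1)$ on which error below $\varepsilon\le 1/2$ requires $\varepsilon^{-\Omega(\sqrt N)}$ descent steps. For their partially separable variant, with at least two processes and a sufficiently small selection parameter $\tau_1$, the lower bound is $\varepsilon^{-\Omega(1/\sqrt{\tau_1})}$. The number of variables is polynomial in $N$, respectively $1/\tau_1$, and in $\log(1/\varepsilon)$. Both examples use exact arithmetic and processes that work in lockstep and start from the global aggregate. Upper bounds valid for every schedule show that both exponents are optimal up to constant factors.

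**Keywords:** bundle methods, parallel programming, convex optimisation, lower bounds
**MSC 2010:** 90C25; 65Y05, 90C60, 65K05

## 1 Introduction

Consider the problem

$$\text{minimise } f(y)\quad\text{over } y\in\mathbb R^M,\qquad M=\{1,\dots,m\}, \tag{P}$$

where $f$ is convex and accessible through values and subgradients. A proximal bundle method keeps a *centre* $\hat y$ and an affine minorant $w$ of $f$, the *aggregate*. We use the fixed weight $u=1$; any other fixed weight is covered by passing to $y\mapsto f(\sqrt u\,y)$. With $g=\nabla w$, the *predicted decrease* is

$$\Delta=f(\hat y)-w(\hat y)+\|g\|^2 .$$

The ordinary method satisfies a bound that involves neither the dimension nor the size of the level sets.

**Theorem 1.** *(Theorem 2.1 in [5] and the estimate following it; see also [9].) Let $f$ be $L$-Lipschitz with $f(0)-\min f=1$ and $1/C\le\operatorname{dist}(0,\operatorname{Arg\,min}f)\le C$. The ordinary proximal bundle method started at $0$ reaches error $\varepsilon\in(0,1)$ within $O(1/\varepsilon)$ descent steps and $O(L^2/\varepsilon^3)$ null steps. The constants depend only on $C$ and the descent parameter.*

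In the framework of Fischer and Helmberg [8], up to $N$ processes run at a time. Each works on coordinates that account for a share $\tau_1$ of $\Delta$. Theorem 12 of [8] gives convergence if $\operatorname{Arg\,min}f$ is nonempty and bounded. We ask how much of Theorem 1 survives. In the following summary the initial error is $1$, the initial distance is $O(1)$, and $\varepsilon\le1/2$.

**1. General convex functions.** For any fixed parameters and large $N$, the worst-case number of descent steps is $\varepsilon^{-\Theta(\sqrt N)}$ (Theorems 5 and 9). Halving the error may thus take $2^{\Omega(\sqrt N)}$ parallel rounds, on a function for which a single process needs $O(1)$ descent steps. The cause is the rule that merges the steps of different processes. One additional test in this rule removes $N$ from the exponent.

**2. Partially separable functions.** For small $\tau_1$, any $N\ge2$ and fixed remaining parameters, the worst case is $\varepsilon^{-\Theta(1/\sqrt{\tau_1})}$ (Theorems 5 and 11). This example exploits the blocking of coordinates. In this variant $N$ processes can select from the same centre and aggregate only if $\tau_1\le1/N$, which leads to $2^{\Omega(\sqrt N)}$ again.

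Both examples satisfy the assumptions of Theorem 1 and of Theorem 12 in [8]. In both, the automatic dependency detection of [8] never adds an edge. They are worst-case constructions with exponentially large level sets, for the processes and the schedule specified in Section 2. We make no claim about typical instances. The upper bounds count descent steps only, and the constants in the exponents remain open.

Section 2 fixes the rules of the framework and Section 3 proves the upper bounds. Sections 4 and 5 contain the two examples.

**Literature review.** We know of no earlier complexity bound for the method of [8]. The asynchronous bundle methods of [3, 7] are organised differently and are not covered by our results. Partially separable problems themselves are not hard: a number of oracle calls nearly linear in the total dimension of the subfunctions suffices [6].

Rates for deterministic block descent are usually stated in terms of the radius of the initial level set, see *e. g.* [1]. Our examples show that, for the method of [8], replacing this radius by the initial distance has a superpolynomial price. The closest separation known to us is the polynomial gap between cyclic and randomised coordinate descent [11]. That simultaneous coordinate steps can overshoot is well known [2]. In Section 4 the overshoot is harmful although the objective never increases.

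Exponents that depend on a selection parameter also occur in weak greedy approximation [10]. The idea of Section 3, bounding the growth of a norm by the decrease of the error, goes back to the analysis of greedy approximation in [4].

## 2 The Parallel Framework

We recall Algorithms 1–4 of [8]. The parameters are $\tau_1,\varrho_1,\varrho_2\in(0,1)$ and $\varrho_3\in(0,1-\varrho_1)$. The initial centre is $0$, the initial aggregate is the oracle's cut at $0$, and the initial dependency graph is empty. The termination tolerance is $0$ unless stated otherwise.

In the *general variant* (Section 4 of [8]) the progress predicted on $J\subseteq M$ is

$$\Delta_J(w)=f(\hat y)-w(\hat y)+\|g_J\|^2 .$$

A process working on $J$ blocks the coordinates in $J$.

In the *separable variant* (Section 5 of [8]) we have $f=\sum_r f_r$ and $w=\sum_r w_r$, where $f_r$ and its minorant $w_r$ depend only on the coordinates in $J_r$. With $R_J=\{r\colon J_r\cap J\ne\emptyset\}$,

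$$\Delta_J(w)=\sum_{r\in R_J}\big(f_r(\hat y)-w_r(\hat y)\big)+\|g_J\|^2 .$$

A process on $J$ handles only the subfunctions in $R_J$ and blocks all their coordinates. Concurrent processes therefore have disjoint sets $J$ and $R_J$. For a common centre and aggregate their values $\Delta_J(w)$ sum to at most $\Delta$, which explains the condition $\tau_1\le1/N$ above. The lazy variant (Section 6 of [8]) coincides with the separable one if its consistency oracle always returns $J_r$.

A process performs three steps.

**1. Subspace selection.** Starting from $J=\emptyset$, it adds unblocked coordinates $j$ in order of decreasing $\Delta_{\{j\}}(w)$ until

$$\Delta_J(w)\ge\tau_1\Delta. \tag{Sel}$$

If this is impossible, the selection fails and nothing changes. Edges of the dependency graph would force further coordinates into $J$.

**2. Subspace optimisation.** Let $y_\pi$ and $w$ be the centre and aggregate read by process $\pi$. It runs a bundle method with centre $y_\pi$ on the coordinates $J$. A local aggregate $w'$ defines the step $s_\pi$, equal to $-\nabla w'$ on $J$ and zero elsewhere, and the gain $d_\pi=f(y_\pi)-f(y_\pi+s_\pi)$. The process stops as soon as one of the following holds:

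$$\Delta_J(w')<\varrho_1\Delta_J(w), \tag{Null}$$

$$\Delta_J(w')\ge\varrho_1\Delta_J(w)\quad\text{and}\quad d_\pi\ge\varrho_2\Delta_J(w'). \tag{Desc}$$

**3. Subspace update.** The aggregate $w'$ replaces the global one; in the separable variant this concerns only the components in $R_J$.

After (Null) the centre stays. An edge is added to the dependency graph only if the squared norm of the aggregate's gradient outside $J$ has grown by more than $\varrho_3\Delta_J(w)$. The comparison is with the aggregate at selection in the general variant, and with the aggregate just before the update in the separable variant.

After (Desc) we speak of a *descent step*. Let $\hat y$ be the current global centre. The general variant moves to a point of least value among

$$\hat y,\qquad y_\pi+s_\pi,\qquad \hat y+s_\pi. \tag{1}$$

The separable variant moves to $\hat y+s_\pi$. Because of the blocking, this lowers $f$ by exactly $d_\pi$ (proof of Lemma 17 in [8]).

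We also consider a *guarded variant*. It is the general variant, except that the third point in (1) is admitted only if $f(\hat y+s_\pi)\le f(\hat y)-d_\pi/2$.

The upper bounds hold for all schedules, dependency graphs and inner bundle methods. For the lower bounds we make two choices.

- *Standard processes.* The initial model of a process is the aggregate it has read. Each candidate minimises the model plus $\frac12\|\cdot-y_\pi\|^2$ on the subspace, and $w'$ is the corresponding convex combination of cuts. If neither stopping test holds, the cut at the candidate is added. In our examples no process adds more than one cut, so bundle management plays no role.
- *Lockstep schedule.* In each *round*, processes select one after another until $N$ are running or a selection fails. They then perform their updates in the same order.

## 3 An Upper Bound on the Number of Descent Steps

Fix any $z\in\mathbb R^M$ and put $\delta(y)=f(y)-f(z)$. Let $0<\varepsilon\le\delta_0:=\delta(0)$, and consider a finite initial part of a run in which all centres satisfy $\delta\ge\varepsilon$. In this section $\pi$ ranges over the descent steps completed in that part. Put

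$$r(y)=\|y-z\|+\sqrt{\delta_0},\qquad \tau_2=\varrho_1\varrho_2\tau_1,\qquad \kappa_0=(\varrho_2\tau_2)^{-1/2}.$$

**Observation 2.** *Every descent step satisfies*

$$d_\pi\ge\tau_2\frac{\delta(y_\pi)^2}{r(y_\pi)^2}\qquad\text{and}\qquad\frac{\|s_\pi\|}{d_\pi}\le\kappa_0\frac{r(y_\pi)}{\delta(y_\pi)} .$$

**Proof.** Let $\Delta$ be the predicted decrease at selection. From $w(z)\le f(z)$ we get $\delta(y_\pi)\le\Delta+\sqrt\Delta\,\|y_\pi-z\|$. If $\Delta\le\delta_0$, this gives $\delta(y_\pi)\le\sqrt\Delta\,r(y_\pi)$. If $\Delta>\delta_0$, the same inequality follows from $\delta(y_\pi)\le\delta_0$.

By (Sel) and (Desc) we have $d_\pi\ge\tau_2\Delta$, which proves the first claim. The second follows from it and $d_\pi\ge\varrho_2\|s_\pi\|^2$. □

Let $I_\pi=(\delta(y_\pi)-d_\pi,\ \delta(y_\pi)]$. In all variants the values at the centres are non-increasing, and the centre after the update of $\pi$ satisfies $\delta\le\delta(y_\pi)-d_\pi$. In particular $I_\pi\subseteq(\varepsilon,\delta_0]$.

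**Observation 3.** *Each number $v$ lies in at most $N$ of the intervals $I_\pi$, and the corresponding steps are pairwise orthogonal.*

**Proof.** Let $v\in I_\pi\cap I_{\pi'}$. If $\pi'$ had selected after the update of $\pi$, then $\delta(y_{\pi'})\le\delta(y_\pi)-d_\pi<v$, a contradiction. So the lifetimes of the processes in question intersect pairwise. Being intervals, they have a common point. Hence there are at most $N$ such processes, and their coordinate sets are disjoint. □

**Lemma 4.** *Let $\kappa=\kappa_0\sqrt N$ in the general variant, $\kappa=\kappa_0$ in the separable variant and $\kappa=2\kappa_0$ in the guarded variant. Then every centre $y$ satisfies $r(y)\le r(0)(\delta_0/\varepsilon)^\kappa$.*

**Proof.** For $v\in[\varepsilon,\delta_0]$ let $\bar r(v)$ be the largest value of $r$ at a centre with $\delta\ge v$. By Observation 2,

$$\|s_\pi\|/d_\pi\le\kappa_0\,\bar r(v)/v\qquad\text{for }\varepsilon\le v\le\delta(y_\pi). \tag{2}$$

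We claim that every centre satisfies

$$\|y\|\le\kappa\int_{\delta(y)}^{\delta_0}\frac{\bar r(v)}{v}\,dv. \tag{3}$$

In the general variant, induction on (1) shows that $y=\sum_{\pi\in A}s_\pi$ for a set $A$ of completed descent steps. Their intervals lie in $(\delta(y),\delta_0]$, so

$$y=\int_{\delta(y)}^{\delta_0}\ \sum_{\pi\in A\colon v\in I_\pi}\frac{s_\pi}{d_\pi}\,dv .$$

By Observation 3 and (2), the integrand has norm at most $\sqrt N\kappa_0\bar r(v)/v$.

In the other two variants each new centre has the form $y=y'+s_\pi$, where $y'$ is an earlier centre with $\delta(y')\le\delta(y_\pi)$. The difference $\delta(y')-\delta(y)$ is at least $d_\pi$ in the separable variant and at least $d_\pi/2$ in the guarded one. Hence (2) gives $\|s_\pi\|\le\kappa\int_{\delta(y)}^{\delta(y')}\bar r(v)v^{-1}dv$, and (3) follows by induction.

From (3) we obtain $\bar r(\mu)\le r(0)+\kappa\int_\mu^{\delta_0}\bar r(v)v^{-1}dv$ for $\mu\in[\varepsilon,\delta_0]$. Gronwall's inequality yields $\bar r(\mu)\le r(0)(\delta_0/\mu)^\kappa$. □

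**Theorem 5.** *Let $f$ be convex, let $z\in\mathbb R^M$ and $0<\varepsilon\le\delta_0=f(0)-f(z)$, and let $\kappa$ be as in Lemma 4. In every run, the number of descent steps after which still $f(\hat y)\ge f(z)+\varepsilon$ is at most*

$$N\,\frac{(\|z\|+\sqrt{\delta_0})^2}{\tau_2\,\delta_0}\left(\frac{\delta_0}{\varepsilon}\right)^{2\kappa+2}.$$

*In the separable variant the leading factor $N$ can be omitted.*

**Proof.** Observation 3 gives $\sum_\pi d_\pi\le N\delta_0$. In the separable variant the gains telescope, so $\sum_\pi d_\pi\le\delta_0$. By Observation 2 and Lemma 4, each gain is at least $\tau_2\varepsilon^2r(0)^{-2}(\varepsilon/\delta_0)^{2\kappa}$. □

Since $z$ is arbitrary, every run with infinitely many descent steps satisfies $f(\hat y)\to\inf f$, without any assumption on $\operatorname{Arg\,min}f$.

## 4 A Lower Bound for General Convex Functions

In our example a single *driver* coordinate repeatedly pushes the centre slightly up a steep wall. Each of $N$ processes then steps off the wall along its own coordinate. One such step would suffice, but rule (1) accepts a constant fraction of them. The centre therefore moves about $\sqrt N$ times further than the decrease warrants.

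In each *phase* this drift multiplies the distance to the minimiser by a constant. Apart from the first few phases, it reduces the error only by a fraction $O(1/\sqrt N)$. The larger distance allows the next phase to use smaller slopes, so it lasts longer.

Throughout this section the parameters are fixed, $N$ is sufficiently large and $\varepsilon\in(0,1/2]$. Asymptotic notation refers to $N\to\infty$ and is uniform in $\varepsilon$ and in the phase $p$. We write $x(B)=\sum_{j\in B}x_j$, and $\mathbf 1_B$ for the indicator vector of $B$.

### 4.1 The Function

Define $t\in(0,1/2)$ and $Q$ by

$$2t^2=\min\{\tau_1^2/2,\ \varrho_1,\ 1-\varrho_2\},\qquad Q=\max\{6,\ \sqrt2/t,\ \sqrt{2/\varrho_3}\},$$

and put

$$n'=\Big\lfloor\frac N{2Q}\Big\rfloor,\quad n=N-n',\quad \chi=\frac{1-\tau_1}{\tau_1}t^2,\quad \theta=\frac{Q}{t\sqrt{\chi n'}},\quad P=1+\Big\lfloor\frac{\ln(1/\varepsilon)}{8\theta}\Big\rfloor .$$

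Thus $\theta=\Theta(N^{-1/2})$. The coordinates are the drivers $a_1,\dots,a_P$ and disjoint blocks $B_0,\dots,B_P$ of size $n$. In each $B_p$ fix two disjoint subsets $B_p'$ and $B_p''$ of size $n'$. The scales of phase $p$ are

$$\gamma_p=Q^{-p},\qquad t_p=t\gamma_p,\qquad h_p=2t_p^2,\qquad \iota_p=\frac{\gamma_p^2}{nt_p}.$$

Starting from $F_1=1$ and $z_1=0$, let

$$k_p=\lceil\theta F_p/\gamma_p^2\rceil,\qquad F_{p+1}=F_p-(3k_p+1)\gamma_p^2+h_p,$$

$$z_{p+1}=z_p+(2k_p+1)\gamma_p\mathbf 1_{\{a_p\}}+k_pt_p\mathbf 1_{B_p}.$$

We have $F_{p+1}\ge(1-3\theta)F_p-4\gamma_p^2$ and $1-3\theta\ge e^{-4\theta}\ge1/2$. Hence, for $p\le P$,

$$F_p\ge(1-3\theta)^{p-1}\Big(1-4\sum_{i\ge1}(2/Q^2)^i\Big)\ge\tfrac34e^{-4\theta(P-1)}\ge\tfrac34\sqrt\varepsilon\ge\varepsilon. \tag{4}$$

In particular $k_p\ge1$ and the $F_p$ decrease.

For $1\le p\le P$ and $x=y-z_p$ define the affine functions

$$G_p(y)=F_p-\gamma_px_{a_p}-\iota_p\,x(B_p)+\beta_p\,x(B'_{p-1})-4\sum_{q>p}\iota_q\,x(B_q),$$

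$$V_p(y)=(1-n)h_p+nt^2\gamma_px_{a_p}-2t_p\big(x(B_p)+x(B'_{p-1})-x(B''_{p-1})\big).$$

The piece $G_p$ is the floor of phase $p$, and $G_p+V_p$ is its wall.

To specify $\beta_p$, put $\lambda=(n+2)/(tn)^2$ and $A_p=G_p+\lambda V_p$. The nonzero entries of $\nabla A_p$ are the following.

| $a_p$ | $B_p$ | $B'_{p-1}$ | $B''_{p-1}$ | $B_q,\ q>p$ |
|---|---|---|---|---|
| $2\gamma_p/n$ | $-(\iota_p+2\lambda t_p)$ | $\beta_p-2\lambda t_p$ | $2\lambda t_p$ | $-4\iota_q$ |

Choose $\beta_p>2\lambda t_p$ so that

$$\tau_1\big((1-\lambda)h_p+\|\nabla A_p\|^2\big)=(1-\lambda)h_p+(\iota_p+2\lambda t_p)^2. \tag{5}$$

The entries outside $B'_{p-1}$ contribute $O(\gamma_p^2/N)$ to $\|\nabla A_p\|^2$. So (5) has a solution, and it satisfies

$$n'\beta_p^2=(2\chi+o(1))\gamma_p^2,\qquad\|\nabla G_p\|^2=(1+2\chi+o(1))\gamma_p^2\le2\gamma_p^2. \tag{6}$$

Finally let

$$f_0=\max_{1\le p\le P}\max\{G_p,\ G_p+V_p\},\qquad y^*=-\frac1{n'\beta_1}\mathbf 1_{B_0'\cup B_0''}.$$

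**Observation 6.** *There hold $\|y^*\|=\Theta(1)$ and $f_0(y^*)=0$.*

**Proof.** The first claim follows from $\|y^*\|^2=2/(n'\beta_1^2)$ and (6). We have $V_p(y^*)=(1-n)h_p<0$ for all $p$, and $G_1(y^*)=0$. For $p\ge2$, (6) gives

$$n'\beta_pk_{p-1}t_{p-1}\ge\sqrt{\chi n'}\,\gamma_p\cdot\frac{\theta tF_{p-1}}{\gamma_{p-1}}=F_{p-1}.$$

Therefore $G_p(y^*)=F_p-n'\beta_pk_{p-1}t_{p-1}<0$. □

Next we determine the active pieces during phase $p<P$. For $x=y-z_p$ put $\alpha=x_{a_p}/\gamma_p$ and $\xi=x(B_p)/(nt_p)$. Let $\Omega_p$ be the set of all $y$ such that

- $x$ vanishes outside $\{a_p\}\cup B_p\cup B'_{p-1}$,
- the entries of $x$ on $B_p$ lie in $[0,k_pt_p]$ and differ pairwise by at most $t_p$,
- $\|x_{B'_{p-1}}\|_1\le2t_p$ and $\alpha\le2\xi+3$.

On $\Omega_p$ we have

$$\begin{aligned}G_p&=F_p-(\alpha+\xi)\gamma_p^2+\beta_p\,x(B'_{p-1}),\\ V_p&=\big(1-n+n\alpha/2-n\xi\big)h_p-2t_p\,x(B'_{p-1}).\end{aligned} \tag{7}$$

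**Lemma 7.** *On $\Omega_p$ there hold*

*(i) $V_q<0$ for $q\ne p$,*

*(ii) $G_q<G_p$ for $q<p$, and $G_q\le F_q$ for $q>p$,*

*(iii) if $\alpha+\xi\le3k_p$, then $G_p>F_{p+1}$, so $f_0=G_p+\max\{0,V_p\}$ and all other pieces are strictly smaller.*

**Proof.** (i) For $q<p$, inserting the final values of phase $q$ gives

$$V_q\le(1-n/2)h_q+4t_qt_p\le(1-n/2+2/Q)h_q<0.$$

For $q>p$ the entries of $y$ on $B_{q-1}$ differ by at most $t_{q-1}$. Hence

$$V_q\le(1-n)h_q+2n't_qt_{q-1}=(1-n+Qn')h_q<0.$$

(ii) For $q>p$ we have $G_q=F_q+\beta_q\,(y-z_q)(B'_{q-1})\le F_q$. Now let $q<p$. Using $F_{i+1}\ge F_i-4k_i\gamma_i^2$, we get

$$\begin{aligned}G_q&\le F_{q+1}-h_q-4\sum_{q<i<p}k_i\gamma_i^2-4\xi\gamma_p^2+8\iota_{p-1}t_p\\&\le F_p-h_q-4\xi\gamma_p^2+o(\gamma_p^2).\end{aligned}$$

Here $h_q\ge2t^2Q^2\gamma_p^2\ge4\gamma_p^2$. On the other hand, (6) and (7) give $G_p\ge F_p-(3\xi+3)\gamma_p^2-o(\gamma_p^2)$.

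(iii) By (7), $G_p-F_{p+1}\ge\gamma_p^2-h_p-2\beta_pt_p>0$. Now apply (i) and (ii). □

### 4.2 The Run

**Lemma 8.** *Run the general variant on $f_0$ with $N$ standard processes in lockstep. Suppose that a round starts with centre $z_p$, aggregate $G_p$ and empty dependency graph, where $p<P$. Then $5k_p+2$ rounds later the centre is $z_{p+1}$, the aggregate is $G_{p+1}$ and the graph is still empty. At least $k_p$ of these rounds contain a descent step, and all evaluated points have value at least $F_{p+1}$.*

**Proof.** We drop the index $p$ from $G,V,A,a,k,\gamma,h,\iota,\beta$. A pair $(\alpha,\xi)$ denotes the point of $\Omega_p$ with equal entries on $B_p$ and $x_{B'_{p-1}}=0$.

First suppose that the aggregate is $G$ and that its error at the centre is $0$ or $h$. By (6), each set $J$ with $a\notin J$ has

$$\Delta_J(G)\le h+(2\chi+o(1))\gamma^2=(2t^2/\tau_1+o(1))\gamma^2<\tau_1\gamma^2,$$

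so it violates (Sel). The driver has the largest gradient entry, and $\{a\}$ satisfies (Sel) because $\tau_1(1+2\chi)<1$. Thus exactly one process runs in such a round, and it works on $\{a\}$.

We now show for $0\le i<k$ that five rounds lead from $(2i,i)$ with aggregate $G$ to $(2i+2,i+1)$ with aggregate $G$. All points evaluated in these rounds are covered by Lemma 7(iii), so we may compute with (7).

*Round 1.* The candidate is $(2i+1,i)$, where $V<0$. The gain equals the prediction $\gamma^2$. This is a descent step with unchanged aggregate.

*Round 2.* The candidate is $y^\circ=(2i+2,i)$, where $V=h$. The gain is $\gamma^2-h\ge\varrho_2\gamma^2$, so this is again a descent step. The aggregate $G$ now has error $h$.

*Round 3.* The candidate $(2i+3,i)$ increases $f_0$ and yields the cut $G+V$. The next candidate lies on the kink $V=0$, with step $-2\gamma/n$. The corresponding aggregate has slope $2\gamma/n$ along $a$, so it is $A$. Its prediction is $h-2\gamma^2/n<\varrho_1\gamma^2$, and (Null) holds. Outside $a$ the gradients of $A$ and $G$ differ by a vector of norm $O(\gamma/\sqrt N)$, so no edge is added.

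*Round 4.* The aggregate $A$ has error $(1-\lambda)h$ at $y^\circ$. By the table, its largest gradient entries in absolute value are those on $B'_{p-1}$, followed by those on $B_p$. These are exactly $N$ coordinates. By (5) the empty set violates (Sel), while each of these coordinates satisfies it alone. So the $N$ processes take one coordinate each, those in $B'_{p-1}$ first. Each has initial prediction $(1+o(1))h$.

The first step of each process has length $o(\gamma)$. It ends at a point with $V>0$ and changes $f_0$ by $o(h)$. Hence the cut $G+V$ is added.

Along the coordinate of the process, the cuts $A$ and $G+V$ meet at step $t_p$, where $V=0$. Their slopes are $o(\gamma)$ and $-2t_p+o(\gamma)$, which enclose $-t_p$. So the second step is exactly $t_p$. The model is exact there. Gain and prediction are therefore equal, namely $h-\beta t_p$ on $B'_{p-1}$ and $h+\iota t_p$ on $B_p$. Both values are $(1+o(1))h$, so all processes stop with (Desc).

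Consider the updates. If $\nu'$ steps from $B'_{p-1}$ and $\nu$ steps from $B_p$ are added to $y^\circ$, with $\nu'\le2$ and $\nu+\nu'\ge1$, the value is

$$G(y^\circ)+\nu'\beta t_p-\nu\iota t_p .$$

While the processes on $B'_{p-1}$ update, rule (1) therefore keeps exactly one of their steps. The first process on $B_p$ installs its own candidate, which discards that step. For each later process the third point in (1) is the best. The round thus ends at $(2i+2,i+1)$.

The last aggregate written has slope $-t_p$ along its coordinate in $B_p$. It is $G+\mu V$ with $\mu=1/2-\iota/(2t_p)=1/2-o(1)$.

*Round 5.* Now $V=(1-n)h$ at the centre, so $G+\mu V$ has error $O(N\gamma^2)$. Its slope along $a$ is positive and of order $N\gamma$. The rest of its gradient has squared norm $O(N\gamma^2)$. Hence only one process runs, on $\{a\}$, with prediction of order $N^2\gamma^2$.

Its candidate lowers $\alpha$, increases $f_0$ and yields the cut $G$. The next step is $\gamma$, because $V<0$ still holds there, and the new aggregate is $G$. Its prediction is $\gamma^2$, so (Null) holds. Since $\|\nabla G\|^2\le2\gamma^2$, no edge is added.

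After $k$ such cycles the centre is $(2k,k)$, and two more rounds finish the phase. Their candidates are $z_{p+1}=(2k+1,k)$ and $(2k+2,k)$. At both points $G_{p+1}=F_{p+1}$, whereas $G+\max\{0,V\}$ equals $F_{p+1}-h$ and $F_{p+1}-\gamma^2$, respectively. By Lemma 7(i) and (ii), $G_{p+1}$ is the only active piece at both.

The first of these rounds is a descent step to $z_{p+1}$ with gain $\gamma^2-h$. In the second the gain is zero and the cut $G_{p+1}$ is added. This cut does not depend on $y_a$ and exceeds $G$ at the centre. It therefore becomes the aggregate, with prediction zero, and (Null) holds. No edge is added, because $\|\nabla G_{p+1}\|^2\le2\gamma^2/Q^2\le\varrho_3\gamma^2$. □

**Theorem 9.** *For every admissible choice of $\tau_1,\varrho_1,\varrho_2,\varrho_3$ there are $c,C,N_0>0$ with the following property. For all $N\ge N_0$ and $\varepsilon\in(0,1/2]$ there is a convex function $f$ such that*

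*(i) $f$ is a maximum of at most $4m$ affine functions of $m\le CN^{3/2}\ln(1/\varepsilon)$ variables and is $CN$-Lipschitz,*

*(ii) $f(0)=1$, and $f$ has a unique minimiser $y^*$, with $f(y^*)=0$ and $1/C\le\|y^*\|\le C$,*

*(iii) the general variant with $N$ standard processes in lockstep performs at least $\varepsilon^{-c\sqrt N}$ rounds containing a descent step while $f(\hat y)\ge\varepsilon$. The dependency graph stays empty during these rounds.*

**Proof.** By Lemma 7 we have $f_0(0)=1$, and the initial aggregate is $G_1$. Apply Lemma 8 for $p=1,\dots,P-1$. By (4), all evaluated points have $f_0\ge\varepsilon$. They form a finite set, even if all ways of breaking ties are included.

Choose $\omega\in(0,1]$ so that $\omega\|y-y^*\|_\infty<\varepsilon$ on this set, and put

$$f(y)=\max\{f_0(y),\ \omega\|y-y^*\|_\infty\}.$$

This does not change the run. Property (i) follows from the definitions, and (ii) from Observation 6. Finally,

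$$k_{P-1}\ge\theta\varepsilon\,Q^{2(P-1)}\ge\theta\varepsilon\,Q^{-2}\,\varepsilon^{-(\ln Q)/(4\theta)}.$$

Since $\theta=\Theta(N^{-1/2})$ and $\varepsilon\le1/2$, this is at least $\varepsilon^{-c\sqrt N}$ for a suitable $c>0$ and all large $N$. □

For $\varepsilon=1/2$, Theorem 5 shows that a single process needs only $O(1)$ descent steps on this function, and the guarded variant with $N$ processes only $O(N)$.

A positive termination tolerance does not help. At the start of phase $P$ we have $\Delta\le2Q^{-2P}\le\varepsilon^{c\sqrt N}$, after decreasing $c$ if necessary. With any tolerance of at least this size, the algorithm of [8] stops at a point whose error is at least $\varepsilon$.

## 5 Partially Separable Functions

In the separable variant every descent step realises its full gain, so the preceding mechanism is not available. We use blocking instead. The first process of each round takes a single *hub* coordinate. This blocks a group of coordinates that carries almost the whole gradient. The second process is left with a direction that leads away from the nearby minimiser.

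Let $\tau=\tau_1$ be smaller than a suitable absolute constant, and let $\varepsilon\in(0,1/2]$. Define $\theta\in(0,1/2)$ and $\Gamma$ by

$$\Gamma=\frac{25(1-2\theta)}{\theta^2}=\frac1\tau-\frac94 .$$

Then $4\sqrt\tau\le\theta\le6\sqrt\tau\le1/25$. Put $n=\lceil1/\tau\rceil$ and $P=\lfloor\ln(1/\varepsilon)/(3\theta)\rfloor$. For $p\ge0$ let

$$F_p=(1-2\theta)^{p-1},\quad b_p=\theta F_p,\quad c_p=(1-\theta)F_p,\quad k_p=25^p\lceil1/\theta\rceil,\quad\gamma_p=\sqrt{b_p/k_p}.$$

The coordinates are the hubs $a_1,\dots,a_P$ and disjoint blocks $B_0,\dots,B_P$ of size $n$. Define

$$\xi_0=1+\frac{y(B_0)}{\sqrt n\,k_0\gamma_0},\qquad\xi_p=\frac{y(B_p)}{\sqrt n\,k_p\gamma_p},\qquad\alpha_p=\frac{y_{a_p}}{k_p\gamma_p}\qquad(1\le p\le P),$$

and $\xi_p=\alpha_p=0$ for $p>P$. For $1\le p\le P+1$ put

$$\ell_p=c_p(\xi_{p-1}-\xi_p)-b_{p+1}\xi_{p+1},\qquad\ell_p'=b_p(\xi_{p-1}-\alpha_p).$$

The function $f$ is the sum of the following subfunctions:

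- the *hinges* $\max\{0,\ell_p\}$ and $\max\{0,\ell_p'\}$,
- the *box terms* $\max\{0,\|y_J\|_\infty-Y\}/(P+2)$, where $J$ is a block or the set of all hubs.

Each $J_r$ consists of the variables that occur in the subfunction. We take $Y$ so large that the box terms vanish near all points considered below. At the kink of a hinge the oracle returns the nonzero piece. This convention matters only at the initial point.

We have $f\ge0$ and $f(0)=1$. Let $y^*$ be the multiple of $\mathbf 1_{B_0}$ with $\xi_0=0$. Then $f(y^*)=0$ and $\|y^*\|=\sqrt{k_0b_0}\le2$. The box terms make $\operatorname{Arg\,min}f$ bounded. The gradients of $\xi_p$ and $\alpha_p$ have norm at most $(k_pb_p)^{-1/2}\le4^{-p}$, so $f$ is Lipschitz with an absolute constant.

For $1\le p\le P$ and $0\le i\le k_p$ we say that the algorithm is in *state* $(p,i)$ if

- the centre has $\xi_0=1$, $\xi_q=\alpha_q=1$ for $1\le q<p$, $\xi_p=\alpha_p=i/k_p$, and $\xi_q=\alpha_q=0$ for $q>p$,
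- the aggregates of the hinges are $\ell_q$ and $\ell_q'$ for $q\ge p$, and all other aggregates are zero,
- the dependency graph is empty.

The initial state is $(1,0)$. In every state all aggregates are exact at the centre, and their sum is

$$w=F_p\xi_{p-1}-b_p(\xi_p+\alpha_p)-\sum_{q>p}b_q(2\xi_q+\alpha_q). \tag{8}$$

In particular $f(\hat y)\ge F_p-2b_p=F_{p+1}$.

The gradient of (8) has squared norm $\Gamma\gamma_p^2$ on $B_{p-1}$, and $\gamma_p^2$ on each of $B_p$ and $\{a_p\}$. The remaining coordinates contribute at most $5\sum_{q>p}\gamma_q^2\le\gamma_p^2/4$. Therefore

$$(1-1/n)\gamma_p^2<(1-\tau/4)\gamma_p^2\le\tau\Delta\le\gamma_p^2. \tag{9}$$

**Lemma 10.** *Run the separable variant with $N\ge2$ standard processes in lockstep. For $i<k_p$, one round with two descent steps leads from state $(p,i)$ to $(p,i+1)$. For $p<P$, two rounds lead from $(p,k_p)$ to $(p+1,0)$.*

**Proof.** We first determine the selections in any state $(p,i)$. Because $\Gamma<n$, the hub $a_p$ has the largest gradient entry. By (9) the first process selects $\{a_p\}$. This blocks $B_{p-1}$ and all hubs, but not $B_p$.

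The largest unblocked entries are those on $B_p$. By (9) the second process selects exactly $B_p$. A third selection fails, since at most $\gamma_p^2/4$ remains.

The two candidates increase $\alpha_p$ and $\xi_p$, respectively, by $1/k_p$. For $i<k_p$ all aggregates remain exact there. Both processes stop with (Desc) and unchanged aggregates. This proves the first claim.

Now let $i=k_p$, so that $\ell_p=\ell_p'=0$ at the centre. Each cut added below differs from the aggregate in only one subfunction. It is therefore immaterial whether a process keeps one model for the sum or one per subfunction.

*First round.* The process on $\{a_p\}$ has gain zero and receives the zero cut for the hinge of $\ell_p'$. This cut is exact at the centre and becomes the aggregate. The prediction is zero, so (Null) holds.

The process on $B_p$ has negative gain and receives the zero cut for the hinge of $\ell_p$. Its old and new cuts are both exact at the centre, with slopes $-b_p$ and $F_{p+1}$ in $\xi_p$. Hence the next candidate is the centre, and the new aggregate has slope zero in $\xi_p$. Again (Null) holds, and $\ell_p$ is replaced by $(F_{p+1}/c_p)\ell_p$.

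Neither update increases the absolute value of any gradient entry, so no edge is added.

*Second round.* The coefficient of $\xi_{p-1}$ in $w$ is now $F_{p+1}$, and those of $\xi_p$ and $\alpha_p$ are zero. The squared gradient norm is $(1-2\theta)^2\Gamma\gamma_p^2$ on $B_{p-1}$ and at most $\gamma_p^2/4$ elsewhere. For small $\tau$, both $\tau\Delta$ and the square of each entry on $B_{p-1}$ lie in $[\gamma_p^2/2,\gamma_p^2]$. So the first process selects a set $J$ of one or two coordinates of $B_{p-1}$. This blocks $B_{p-1}$, and the next selection fails.

The candidate lowers $\xi_{p-1}$ by

$$\zeta=\|g_J\|^2/F_{p+1}\le2\gamma_p^2/F_{p+1}<1.$$

There $\ell_p$ and $\ell'_p$ are negative. The other two hinges involved, as far as they exist, have

$$\ell_{p-2}=-b_{p-1}(1-\zeta)<0,\qquad\ell_{p-1}=c_{p-1}\zeta-b_p\le\Big(\frac2{(1-2\theta)^2}-k_p\Big)\gamma_p^2<0 .$$

So the gain is zero and all new cuts are zero. They are exact at the centre and become the aggregates, and (Null) holds.

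Outside $J$, the entries on $B_{p-1}\setminus J$ disappear. Their squared norm was at least $((1-2\theta)^2\Gamma-2)\gamma_p^2$. The only entries that grow are those on $B_p$, whose squared norm becomes $\Gamma\gamma_{p+1}^2\le\Gamma\gamma_p^2/25$. No edge is added, and the state is $(p+1,0)$. □

**Theorem 11.** *There are absolute constants $\tau_0,C>0$ with the following property. For all $\tau_1\in(0,\tau_0]$ and $\varepsilon\in(0,1/2]$ there are a partially separable polyhedral convex function $f$ and an oracle for it such that*

*(i) $f$ has at most $C\tau_1^{-3/2}\ln(1/\varepsilon)$ variables and is $C$-Lipschitz,*

*(ii) $f(0)=1$, $\min f=0$, and $\operatorname{Arg\,min}f$ is bounded and contains a point of norm at most $2$,*

*(iii) for all admissible $\varrho_1,\varrho_2,\varrho_3$ and all $N\ge2$, the separable variant with standard processes in lockstep performs at least $\varepsilon^{-1/(6\sqrt{\tau_1})}$ rounds containing a descent step while $f(\hat y)\ge\varepsilon$. The dependency graph stays empty during these rounds.*

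**Proof.** The number of variables is $(P+1)n+P$, and the other claims of (i) and (ii) were shown above. By Lemma 10 the run reaches state $(P,k_P)$. Up to that point

$$f(\hat y)\ge F_{P+1}=(1-2\theta)^P\ge e^{-3\theta P}\ge\varepsilon .$$

The number of rounds with descent steps in the last phase alone is

$$k_P\ge25^{P+1}\ge\varepsilon^{-(\ln25)/(3\theta)}\ge\varepsilon^{-1/(6\sqrt{\tau_1})}.\qquad\square$$
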